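\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\All}{\boldsymbol{\mathsf{A}}}
\newcommand{\Most}{\boldsymbol{\mathsf{M}}}
\newcommand{\lex}{\mathrm{lex}}

\begin{document}

\title[Sufficiency of Axioms for Measurable Majorities]{Sufficiency of Axioms for Measurable Majorities Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moss and Pedersen proved that no finite set of sentences in their quantifier-free language for strict majorities is both necessary and sufficient for a finite social decision frame to be measurable. We ask which sentences are sufficient, and prove that no algorithm can tell. The set of sentences valid only in measurable finite frames is $\Pi^0_1$-complete. The set of sentences whose measurable finite frames form a finitely axiomatizable class, or equivalently whose incoherent finite frames have bounded incoherence index, is $\Sigma^0_2$-complete. Both results hold even for sentences that exclude ties and entail any prescribed finite part of the coherence scheme. The proof assigns a sentence to each counter machine and shows that, in every large finite frame validating it, the only obstruction to measurability is a cycle of comparisons that spells out an accepting run. It also follows that one cannot decide whether all polymorphisms of a given pair of Boolean relations are threshold functions.
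\end{abstract}

\maketitle

\section{Introduction}

A family of voting blocs in a finite electorate is \emph{measurable} when the voters can be given positive weights under which its members are exactly the blocs carrying more than half of the total. A representation theorem for strict majorities lists some qualitative axioms and asserts that every family satisfying them is measurable. Such assertions are not easy to check. \citet{Suppes1974} stated one with six axioms, and half a century later \citet{MPa} refuted it with six voters.

The limits of finite axiomatization have been a theme of measurement theory since \citet{ScottSuppes1958} and \citet{KPS}. For strict majorities, \citet{MPa} characterize measurability by an infinite coherence scheme. \citet{MPb} and \citet{Blanco2026}, the latter building on \citet{TZ95}, show that the shortest violation of this scheme can be arbitrarily long. \citet{MPb} conclude that no finite set of sentences in their language is both necessary and sufficient for measurability. The quantitative side of this phenomenon is now well understood for simple games: \citet{Han2026} proves that the least electorate with a shortest trade of length $q$ has $(2+o(1))\log q/\log\log q$ voters.

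A finite list of axioms that guarantees measurability must therefore exclude some measurable frames. The customary response in measurement theory is to accept this and to adopt structural assumptions that are not necessary \citep{KLST}. Any proposed assumption raises two questions. Does it guarantee measurability? If not, does it at least make finitely many further axioms enough?

Both questions have good answers in special families. For graphs, three forbidden induced subgraphs characterize representability by weights \citep{CH77}, although the natural analogues of this characterization fail for hypergraphs \citep{RRST}. Threshold functions as a whole are not definable by finitely many relational constraints \citep{Hellerstein2001}, but \citet{CLS} determine, for every clone of Boolean functions, whether the threshold functions in that clone are so definable. Their classification is the closest earlier work known to us, and it suggests looking for a classification of all finite lists of majority axioms.

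We show that no effective classification exists. We work with finite frames and with the language of \citet{MPa}, whose sentences are Boolean combinations of the assertions ``everyone is a $t$'' and ``most are $t$.'' A frame validates a sentence if the sentence is true however its predicates are interpreted. For a given sentence, the first question above is $\Pi^0_1$-complete and the second is $\Sigma^0_2$-complete (Corollary~\ref{cor:complete}). In particular, the smallest counterexample to a false representation theorem has no computable bound, and, if ZFC is consistent, some true representation theorem is unprovable in ZFC (Corollary~\ref{cor:effective}). By contrast, it is decidable whether a sentence is \emph{necessary} for measurability \citep{MPa}. The first question is also undecidable for threshold $3$-uniform hypergraphs and for threshold functions (Corollary~\ref{cor:threshold}).

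Undecidability theorems of this general kind are known for finite equational bases \citep{McKenzie1996}, modal calculi \citep[Chapter~17]{CZ97}, hereditary graph classes \citep{Braunfeld2019}, and polymorphisms of promise constraint problems \citep{Larrauri2025}. Our use of counter machines resembles the treatment of Datalog boundedness by \citet{GMSV}. The difficulty particular to majorities is the weakness of the language. It has no quantifiers or nested operators, and entailment between its sentences is decidable. It cannot say that a bloc consists of one voter, so a sentence that admits a frame also admits everything obtained from that frame by merging voters. When the machine has no accepting run, we must find a measure for \emph{every} frame that the sentence admits.

The proof has three steps. Section~\ref{sec:machines} encodes accepting runs as directed cycles on ordered vertex sets. Sections~\ref{sec:core} and~\ref{sec:cycle} replace each vertex by two voters of almost equal weight, and each arc by a voter who compares two such small differences. They show that, in any hypergraph that locally resembles this construction, a cycle of comparisons is the only obstacle to finding weights. Section~\ref{sec:frames} passes from hypergraphs to frames and shows that merged voters create no further obstacle. Throughout, we use the device of breaking the ties of a coarse weighting by a finer rule, as in \citet{TZ95} and \citet{MPb}.

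\section{Frames, Sentences, and Coarsenings}

A \term{frame} is a pair $\mathscr M=(W,\mathcal M)$, where $W$ is a finite non-empty set of voters and $\mathcal M$ is a family of subsets of $W$. Its \term{ties} are the blocs $A$ such that neither $A$ nor $W\setminus A$ lies in $\mathcal M$. The frame is \term{decisive} if, for every $A\subseteq W$, exactly one of $A$ and $W\setminus A$ lies in $\mathcal M$. For a real function $\mu$ on a finite set, we write $\mu(A)=\sum_{v\in A}\mu(v)$.

\begin{defn}[Measurability and Coherence]
A frame is \term{measurable} if there are positive weights $\mu(v)$ such that
\[
A\in\mathcal M\quad\Longleftrightarrow\quad \mu(A)>\tfrac12\,\mu(W).
\]
A \term{violation} of length $m\ge1$ is a sequence $A_1,\dots,A_m$ of members of $\mathcal M$ and ties such that $\sum_i\ind{A_i}\le\frac m2\ind W$, and such that some $A_i$ lies in $\mathcal M$ or the inequality is strict at some voter. A frame with no violation is \term{coherent}. The \term{incoherence index} of any other frame is the least length of a violation.
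\end{defn}

A frame is measurable if and only if it is coherent \citep[Lemma~3.3 and Theorem~3.7]{MPa}. Measurability is the solvability of a finite homogeneous system of rational linear inequalities. It is therefore decidable, and real weights give the same notion as integer weights.

\term{Terms} are Boolean combinations of predicates $X_1,X_2,\dots$, and \term{sentences} are Boolean combinations of expressions $\All t$ and $\Most t$, where $t$ is a term. When the predicates are interpreted as subsets of $W$, the sentence $\All t$ says that $t$ denotes $W$, and $\Most t$ says that $t$ denotes a member of $\mathcal M$. A \term{$\gamma$-frame} is a frame in which the sentence $\gamma$ is true under every interpretation. We say that $\gamma$ \term{entails} $\gamma'$ if every $\gamma$-frame is a $\gamma'$-frame. Since finitely many sentences can be conjoined, a class is \term{finitely axiomatizable} when it is the class of $\gamma$-frames for a single $\gamma$.

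\begin{defn}[Sufficient and Bounded Sentences]
A sentence $\gamma$ is \term{sufficient} if every $\gamma$-frame is measurable. It is \term{bounded} if there is a common finite bound on the indices of the incoherent $\gamma$-frames.
\end{defn}

A partition $\Pi$ of $W$ into non-empty cells determines a \term{coarsening} of $\mathscr M$. Its voters are the cells, and a set of cells is a majority when its union lies in $\mathcal M$. We identify isomorphic frames. Measurability and decisiveness pass to coarsenings, and a violation in a coarsening lifts to a violation of the same length in $\mathscr M$.

\begin{lem}[Definability]\label{lem:definability}
\leavevmode
\begin{enumerate}[\textup{(\arabic*)}]
\item Every coarsening of a $\gamma$-frame is a $\gamma$-frame. If $\gamma$ has $r$ predicates, then a frame is a $\gamma$-frame as soon as all its coarsenings with at most $2^r$ cells are.
\item Given $N$ and a list $\mathcal S$ of frames with at most $N$ voters, one can compute a sentence whose frames are exactly those for which every coarsening with at most $N$ cells lies in $\mathcal S$.
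\end{enumerate}
\end{lem}

\begin{proof}
An interpretation in a coarsening lifts to the original frame without changing any truth value. Every interpretation of $r$ predicates arises in this way from the partition that they generate. This proves (1).

For (2), consider a frame $(\{1,\dots,n\},\mathcal N)\notin\mathcal S$ with $n\le N$. Using $\All$ and negation, we can say that $X_1,\dots,X_n$ are non-empty and partition the electorate. Conjoin this with $\Most\bigvee_{i\in I}X_i$ for each $I\in\mathcal N$, and with $\neg\Most\bigvee_{i\in I}X_i$ for each $I\notin\mathcal N$. The negation of the result is valid exactly in the frames that do not have the given frame as a coarsening. Take the conjunction of these finitely many negations.
\end{proof}

By (1), entailment is decidable. A violation of length $m$ is visible in a coarsening with at most $2^m$ cells, so by (2) there is a sentence $\varphi_m$ valid exactly in the frames with no violation of length $m$.

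\begin{lem}\label{lem:bounded}
A sentence $\gamma$ is bounded if and only if the class of measurable $\gamma$-frames is finitely axiomatizable.
\end{lem}

\begin{proof}
If $k$ bounds the indices, then $\gamma\wedge\varphi_1\wedge\dots\wedge\varphi_k$ axiomatizes the class. Conversely, suppose that a sentence $\gamma'$ with $r$ predicates axiomatizes it. An incoherent $\gamma$-frame has a coarsening with at most $2^r$ cells that is not a $\gamma'$-frame. This coarsening is a $\gamma$-frame, so it is incoherent. There are only finitely many frames of that size, and their violations lift.
\end{proof}

\section{Ordered Cycles and Counter Machines}\label{sec:machines}

An \term{ordered digraph} is a finite linearly ordered set of vertices together with a set of arcs. There are no loops, and at most one arc joins any two vertices. An arc \term{ascends} if its tail is smaller than its head, and \term{descends} otherwise. Subgraphs inherit the order and need not be induced. A \term{cycle} is an ordered digraph whose arcs form one directed cycle through all its vertices.

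\begin{defn}[Local Classes]
Let $s\ge2$. A non-empty decidable class $\mathcal D$ of ordered digraphs is \term{$s$-local} if:
\begin{enumerate}[(i)]
\item it is closed under isomorphism and subgraphs;
\item it contains $D$ whenever it contains every subgraph of $D$ formed by at most $s$ arcs and their ends;
\item no member contains a directed path of $s$ descending arcs.
\end{enumerate}
\end{defn}

A \term{counter machine} $P$ has $h\ge1$ counters holding natural numbers, finitely many states, distinct initial and final states, and transitions numbered $1,\dots,g$. A transition has a source state and a target state, and specifies one operation for each counter: \emph{keep}, \emph{increment}, \emph{decrement}, or \emph{test}. A decrement requires a positive value. A test requires the value zero and leaves it unchanged. The machine may be nondeterministic. An \term{accepting run} is a finite sequence of transitions that can be executed from the initial state with all counters zero, and that ends in the final state.

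\begin{lem}[Simulation Lemma]\label{lem:simulation}
From a counter machine $P$ one can compute a number $s$ and a decision procedure for an $s$-local class $\mathcal D_P$ with the following properties.
\begin{enumerate}[\textup{(\arabic*)}]
\item If $P$ has an accepting run with $\ell$ steps, then $\mathcal D_P$ contains a cycle of length greater than $\ell+4$.
\item If $\mathcal D_P$ contains a cycle of length $m$, then $P$ has an accepting run whose number $\ell$ of steps satisfies $m\le s^2(\ell+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
The lengths of descents will serve as labels, and the order of the vertices will store the counters. In an ordered digraph, write $x\xrightarrow{k}x'$, for $k\ge1$, if $x'$ is reached from $x$ by one ascending arc followed by $k$ descending arcs, and some ascending arc leaves $x'$. A \emph{record} is a tuple $R=(c,x_1,\dots,x_h)$ with
\[
c\xrightarrow{1}x_1\xrightarrow{2}\cdots\xrightarrow{h}x_h .
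\]
We call $c=c(R)$ its \emph{clock}. For $0\le j\le g$, write $R\Rightarrow_jR'$ if $x_h(R)\xrightarrow{h+1+j}c(R')$. Labels $j\ge1$ stand for transitions. The label $0$ stands for a \emph{reset}, whose source is the final state and whose target is the initial state. Write $R\Rightarrow R'$ if $R\Rightarrow_jR'$ for some $j\ge1$. Call $R'$ \emph{initial} if $R\Rightarrow_0R'$ for some $R$.

Let $\mathcal D_P$ consist of the ordered digraphs satisfying the following conditions.
\begin{enumerate}[label=(D\arabic*),itemsep=3pt]
\item No directed path consists of two ascending arcs, or of $h+g+2$ descending arcs.
\item If $x\xrightarrow{k}x'\xrightarrow{k'}x''$, then $k'=k+1$ when $k<h$, $k'>h$ when $k=h$, and $k'=1$ when $k>h$.
\item If $R\Rightarrow R'$, then $c(R)<c(R')$. All initial records have the same clock.
\item If $R\Rightarrow_jR'\Rightarrow_{j'}R''$, then the target of $j$ is the source of $j'$.
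\item If $R$ is initial, then $x_i(R)<c(R)$ for every $i$.
\item Suppose that $R\Rightarrow_jR'$ with $j\ge1$, and put $x=x_i(R)$ and $x'=x_i(R')$. According to the operation of $j$ on counter $i$, we require:
\begin{itemize}
\item \emph{keep}: $x<c(S)\iff x'<c(S)$ for every record $S$;
\item \emph{test}: the same, and $x<c(S)$ for every initial record $S$;
\item \emph{increment}: $x<c(S)\iff x'<c(S')$ whenever $S\Rightarrow S'$, and $x'>c(S)$ for every initial record $S$;
\item \emph{decrement}: the requirement for increment, with $x$ and $x'$ exchanged.
\end{itemize}
\end{enumerate}
A failure of any condition consists of the presence of a bounded number of arcs whose ends stand in certain order relations. It persists in every larger digraph, and the bound is computable from $P$. Thus $\mathcal D_P$ is $s$-local for a computable $s\ge h+g+2$.

We prove (2) first. Let $C\in\mathcal D_P$ be a cycle. It has both ascending and descending arcs. By (D1), it divides uniquely into \emph{links}, each consisting of one ascending arc and then $k$ descending arcs, where $1\le k\le h+g+1$. The relations $x\xrightarrow{k}x'$ describe exactly these links. By (D2), their starting points are grouped into records, which follow one another cyclically. Clocks cannot increase all the way round, so (D3) gives exactly one reset. We obtain
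\[
R_0\Rightarrow_{j_1}R_1\Rightarrow_{j_2}\cdots\Rightarrow_{j_\ell}R_\ell\Rightarrow_0R_0,
\qquad c(R_0)<\dots<c(R_\ell).
\]
By (D4), the transitions $j_1,\dots,j_\ell$ lead from the initial state to the final state.

For a vertex $x$ other than a clock, let $n(x)$ be the number of clocks below $x$. Then
\begin{equation}\label{eq:counter}
x<c(R_u)\quad\Longleftrightarrow\quad n(x)\le u\qquad(0\le u\le\ell).
\end{equation}
We claim that the first $t$ transitions can be executed and leave the value $n(x_i(R_t))$ in counter $i$. For $t=0$, this is (D5). Suppose it holds for some $t<\ell$, and put $n=n(x_i(R_t))$ and $n'=n(x_i(R_{t+1}))$. Since $n$ is a counter value after $t$ steps, $n\le\ell-1$. Now apply (D6) and \eqref{eq:counter}. A keep gives $n'=n$, and a test gives $n'=n=0$. An increment gives $n'\ge1$ and
\[
n\le u\iff n'\le u+1\qquad(0\le u\le\ell-1),
\]
so $n'=n+1$. A decrement gives $n\ge1$ and $n'\le u\iff n\le u+1$ in the same range, so $n'=n-1$. This proves the claim, and $j_1,\dots,j_\ell$ is an accepting run. The cycle has $(h+1)(\ell+1)$ links, each with at most $s$ arcs, which proves (2).

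For (1), take an accepting run with $\ell\ge1$ steps. Choose clocks $c_0<\dots<c_\ell$. For each $t$ and $i$, insert a new vertex $x_{t,i}$ so that the number of clocks below it is the value of counter $i$ after $t$ steps. Join these vertices by links of the lengths prescribed above, closing the cycle with a reset. Place the interior vertices of the links above all clocks and all $x_{t,i}$, in decreasing order along each link. Conditions (D1)--(D4) hold by construction, and (D5) and (D6) follow from \eqref{eq:counter}. The length is at least $2(h+1)(\ell+1)>\ell+4$.
\end{proof}

\section{The Core Construction}\label{sec:core}

A \term{$3$-graph} is a finite set of vertices with a family of three-element subsets, called edges. The other triples are non-edges. A $3$-graph is \term{threshold} if there are real weights $z$ and a number $\theta$ such that $z(T)>\theta$ for each edge $T$ and $z(T)<\theta$ for each non-edge $T$. A \term{trade of length $m\ge1$} consists of $m$ edges and $m$ non-edges, repetitions allowed, such that each vertex occurs equally often in the two lists. Summing weights shows that a threshold $3$-graph has no trade.

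A family $\mathcal W$ of subsets of a finite set $V$ is \term{shifted} for a linear order on $V$ if
\[
A\cup\{u\}\in\mathcal W\quad\Longrightarrow\quad A\cup\{v\}\in\mathcal W
\qquad\text{whenever }u<v\text{ and }u,v\notin A.
\]
The next lemma collects two standard facts about the desirability order of a simple game \citep[see][]{TZ99}.

\begin{lem}[Shifted Families]\label{lem:shifted}
\leavevmode
\begin{enumerate}[\textup{(\arabic*)}]
\item Suppose there are no $u,v\in V$ and $A,B\subseteq V\setminus\{u,v\}$ such that $A\cup\{u\}$ and $B\cup\{v\}$ lie in $\mathcal W$ while $A\cup\{v\}$ and $B\cup\{u\}$ do not. Then $\mathcal W$ is shifted for some order.
\item If $\mathcal W$ is shifted for both $<$ and $<'$, then the increasing bijection from $(V,<)$ to $(V,<')$ is an automorphism of $\mathcal W$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $d(v)$ count the members of $\mathcal W$ containing $v$. Let $d(u,v)$ count the sets $A\subseteq V\setminus\{u,v\}$ with $A\cup\{u\}\in\mathcal W$ and $A\cup\{v\}\notin\mathcal W$. Then $d(v)-d(u)=d(v,u)-d(u,v)$. Under the hypothesis of (1), one of the last two counts is zero, so $d(u)\le d(v)$ implies $d(u,v)=0$. Any order in which $d$ is non-decreasing will do.

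In (2), if the orders differ, then some $u$ and $v$ are adjacent for $<$ and are reversed by $<'$. Each can replace the other, so their transposition is an automorphism. Exchanging them in $<$ gives an isomorphic ordered family with one inversion fewer relative to $<'$. The assertion follows by induction.
\end{proof}

\begin{defn}[The $3$-Graph of an Ordered Digraph]
Let $D$ be an ordered digraph. The $3$-graph $G(D)$ has two \term{light} vertices $a^-$ and $a^+$ for each vertex $a$ of $D$. They are \term{twins} with \term{base} $a$. It also has each arc of $D$ as a \term{heavy} vertex.

A triple with at least two heavy vertices is an edge, and a triple with none is a non-edge. Any other triple consists of an arc $e$, with ends $a>b$, and two light vertices, with bases $c\ge d$. It is an edge if $(c,d)>_{\lex}(a,b)$, and a non-edge if $(c,d)<_{\lex}(a,b)$, in the lexicographic order. If $(c,d)=(a,b)$, the triple is \term{critical for $e$}, and it is an edge exactly when it contains $t^+$, where $t$ is the tail of $e$.
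\end{defn}

If $D'$ is a subgraph of $D$, then $G(D')$ is an induced subgraph of $G(D)$.

Number the vertices of $D$ as $1,\dots,n$ in increasing order. Given numbers $\delta_a\in(0,\frac12)$ and a sufficiently large $B$, put
\begin{equation}\label{eq:weights}
z(a^\pm)=3^a\pm\delta_a,
\qquad
z(e)=B-3^a-3^b\quad\text{for an arc $e$ with ends $a,b$.}
\end{equation}
These weights are distinct, and their order does not depend on the $\delta_a$. We call it the \term{natural order} of $G(D)$. It begins $1^-<1^+<2^-<2^+<\cdots$ and ends with the heavy vertices.

\begin{lem}[Weights and Trades]\label{lem:core}
Let $D$ be an ordered digraph.
\begin{enumerate}[\textup{(\arabic*)}]
\item The weights \eqref{eq:weights}, with threshold $B$, correctly classify every triple of $G(D)$ that is not critical. They correctly classify the critical triples of an arc $a\to b$ whenever $\delta_a>\delta_b$.
\item The edges of $G(D)$ are shifted for the natural order.
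\item If $D$ is a cycle of length $m$, then $G(D)$ has a trade of length $m$.
\end{enumerate}
\end{lem}

\begin{proof}
A large $B$ takes care of the triples that do not have exactly one heavy vertex. For $c\ge d$ and $a>b$, the integer $3^c+3^d-3^a-3^b$ has the sign of the lexicographic comparison of $(c,d)$ with $(a,b)$, and the two $\delta$-terms contribute less than $1$ in absolute value. A critical triple of $a\to b$ has weight $B\pm\delta_a\pm\delta_b$. This proves (1).

Two given triples are critical for at most two arcs. Two arcs cannot form a directed cycle, so some choice of the $\delta_a$ classifies both triples correctly. The weights increase in the natural order, and (2) follows.

For (3), take the edge $\{e,a^+,b^-\}$ and the non-edge $\{e,a^-,b^+\}$ for each arc $e\colon a\to b$. Each list contains every vertex once.
\end{proof}

\section{Cycles as the Only Obstruction}\label{sec:cycle}

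Fix an $s$-local class $\mathcal D$, and put $r=27s^2$. Let $\mathcal G$ be the class of $3$-graphs in which every induced subgraph on at most $r$ vertices is isomorphic to an induced subgraph of some $G(D)$ with $D\in\mathcal D$.

The class $\mathcal G$ is closed under induced subgraphs and contains $G(D)$ for every $D\in\mathcal D$. Any $r$ vertices of $G(D)$ lie in $G(D')$ for a subgraph $D'$ of $D$ with at most $2r$ vertices. Hence $\mathcal G$ is defined by a finite list of forbidden induced subgraphs, each with at most $r$ vertices, and this list can be computed from $s$ and the decision procedure for $\mathcal D$.

A member of $\mathcal G$ does not come with a division into light and heavy vertices, or with a pairing into twins. Different small pieces of it may be embedded in incompatible ways. The next lemma recovers as much of this structure as is needed to assign weights.

\begin{lem}[Cycle Lemma]\label{lem:cycle}
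If $G\in\mathcal G$ is not threshold, then there is an $m$ such that $\mathcal D$ contains a cycle of length $m$ and $G$ has a trade of length $m$.
\end{lem}

\begin{proof}
In a $3$-graph, the configuration excluded in Lemma~\ref{lem:shifted}(1) has at most six vertices. It occurs in no $G(D)$, by Lemma~\ref{lem:core}(2). We may therefore fix an order for which the edges of $G$ are shifted.

A \emph{chart} on a set $S$ of vertices is an isomorphism of $G[S]$ onto an induced subgraph of some $G(D)$, with $D\in\mathcal D$, that is increasing for our order and the natural order. Every set of at most $r$ vertices has a chart. Indeed, it has an embedding, and by Lemma~\ref{lem:shifted}(2) the embedding becomes increasing when composed with an automorphism of $G[S]$.

\medskip\noindent\textbf{Step 1: Light vertices.}
Let $L$ be the set of vertices $v$ that lie in a non-edge together with a larger vertex. For each $v\in L$, fix such a non-edge as its \emph{witness}. A chart covering the witness sends $v$ to a light vertex, since otherwise the image of the witness would have two heavy vertices.

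It follows that every triple inside $L$ is a non-edge. Also, the two smallest vertices of any non-edge lie in $L$, so every triple with at least two vertices outside $L$ is an edge. It remains to study the triples with exactly one vertex outside $L$.

\medskip\noindent\textbf{Step 2: Arrows.}
A \emph{pair} is a subset $I=\{I^-,I^+\}$ of $L$ with $I^-<I^+$. Draw an \emph{arrow} $I\to J$ if one of the pairs $I,J$ lies entirely below the other and there is a $p\notin L$ such that
\begin{equation}\label{eq:arrow}
\{p,I^+,J^-\}\text{ is an edge}\qquad\text{and}\qquad\{p,I^-,J^+\}\text{ is a non-edge.}
\end{equation}
Fix one such $p$ for each arrow. The arrow \emph{ascends} if $I$ is below $J$, and \emph{descends} otherwise.

Consider a chart into $G(D)$ that covers $p$ and the witnesses of the four vertices of $I\cup J$. We claim:
\begin{enumerate}[(a)]
\item If the arrow ascends, then the chart sends $J$ to twins.
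\item If the chart sends $I$ to twins, then it sends $J$ to twins, and $D$ has an arc from the base of $I$ to the base of $J$.
\end{enumerate}
The four vertices are sent to light vertices; write $\beta(v)$ for the base of the image of $v$. By \eqref{eq:arrow}, the vertex $p$ is sent to an arc $e$, say with ends $a>b$. If the arrow ascends, then
\[
\bigl(\beta(J^-),\beta(I^+)\bigr)\;\ge_{\lex}\;(a,b)\;\ge_{\lex}\;\bigl(\beta(J^+),\beta(I^-)\bigr).
\]
Since $\beta(J^-)\le\beta(J^+)$, these two bases are equal, which proves (a). If the arrow descends, then
\[
\bigl(\beta(I^+),\beta(J^-)\bigr)\;\ge_{\lex}\;(a,b)\;\ge_{\lex}\;\bigl(\beta(I^-),\beta(J^+)\bigr).
\]
Now suppose that $\beta(I^-)=\beta(I^+)$. In either case $\beta(J^-)=\beta(J^+)$, and equality holds throughout the relevant display. The edge in \eqref{eq:arrow} is thus sent to a critical edge for $e$. It contains the upper twin of $I$ and the lower twin of $J$, so the tail of $e$ is the base of $I$. This proves (b).

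\medskip\noindent\textbf{Step 3: Tight pairs.}
Call a pair \emph{tight} if it is the end of a non-empty walk of arrows whose first arrow ascends. An arrow from a tight pair leads to a tight pair.

By starting at the last ascending arrow of the walk, we can reach any tight pair by one ascending arrow followed by $k\ge0$ descending arrows. We have $k<s$. Otherwise, take a chart covering the first $s+1$ arrows and their witnesses, which requires at most $6(s+2)+(s+1)\le r$ vertices. By (a) and (b), it would exhibit a directed path of $s$ descending arcs in a member of $\mathcal D$.

Each tight pair therefore has a \emph{certificate} of at most $7s+6$ vertices, consisting of the vertices $p$ and the witnesses along such a walk. By (a) and (b), every chart covering the certificate sends the pair to twins. Twins are adjacent in the natural order, and distinct pairs of twins are disjoint. Applying a chart to a certificate and one further vertex, or to two certificates, we see that each tight pair consists of adjacent vertices and that distinct tight pairs are disjoint. In particular, the tight pairs inherit a linear order.

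\medskip\noindent\textbf{Step 4: The cyclic case.}
Suppose that there is a directed cycle of arrows
\[
I_1\to I_2\to\dots\to I_m\to I_1
\]
through distinct tight pairs. Any $s$ or fewer of its arrows, together with certificates for their ends, involve at most $s(14s+13)\le r$ vertices. By (b), a chart on these vertices maps the chosen arrows to arcs of a member of $\mathcal D$, and is strictly increasing on their ends. As $s\ge2$, this excludes $m=2$, so the arrows form a cycle in the sense of Section~\ref{sec:machines}. Since $\mathcal D$ is $s$-local, this cycle belongs to $\mathcal D$. The triples \eqref{eq:arrow} of its $m$ arrows form a trade of length $m$, and the conclusion of the lemma holds.

\medskip\noindent\textbf{Step 5: The acyclic case.}
Suppose that there is no such cycle. We show that $G$ is threshold. Choose $\delta_I\in(0,\frac12)$ for the tight pairs so that $\delta_I>\delta_J$ whenever $I\to J$. Divide $L$ into \emph{classes}, namely the tight pairs and the remaining single vertices, and number them $1,2,\dots$ in increasing order. If class $t$ is $\{v\}$, put $z(v)=3^t$. If it is a tight pair $I$, put $z(I^\pm)=3^t\pm\delta_I$. Then $z$ is positive and strictly increasing on $L$.

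Fix $p\notin L$. Let $\{p,u,v\}$ be an edge and $\{p,u',v'\}$ a non-edge, where $u>v$ and $u'>v'$ all lie in $L$. We claim that
\begin{equation}\label{eq:separate}
z(u)+z(v)>z(u')+z(v').
\end{equation}
Because the edges are shifted, we cannot have both $u\le u'$ and $v\le v'$. If $u\ge u'$ and $v\ge v'$, one of these inequalities is therefore strict, and \eqref{eq:separate} follows. Two cases remain.

\emph{Case 1: $v<v'<u'<u$.} There is an arrow from $I=\{u',u\}$ to $J=\{v,v'\}$. If $I$ is tight, then so is $J$, and \eqref{eq:separate} says that $2\delta_I>2\delta_J$. Otherwise $u$ lies in a class $t\ge2$ later than those of the other three vertices, and
\[
z(u)>3^t-\tfrac12>2\cdot3^{t-1}+1>z(u')+z(v').
\]

\emph{Case 2: $v'<v<u<u'$.} There is an ascending arrow from $I=\{v',v\}$ to $J=\{u,u'\}$, so $J$ is tight. If $I$ is tight, then \eqref{eq:separate} again says that $2\delta_I>2\delta_J$. Otherwise $v$ and $v'$ lie in different classes, and $z(v)-z(v')>1>z(u')-z(u)$.

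This proves \eqref{eq:separate}. For each $p\notin L$, we can now choose $\theta_p$ so that, for distinct $u,v\in L$, the sum $z(u)+z(v)$ exceeds $\theta_p$ when $\{p,u,v\}$ is an edge and is less than $\theta_p$ otherwise. Put $z(p)=B-\theta_p$. The threshold $B$ correctly classifies all triples with exactly one vertex outside $L$. By Step~1, it correctly classifies the others when $B$ is large. Thus $G$ is threshold, contrary to hypothesis.
\end{proof}

\section{From Hypergraphs to Frames}\label{sec:frames}

\begin{defn}[Chairs]
A voter $y$ is a \term{chair} if $A\cup\{y\}\in\mathcal M$ for every set $A$ of at least four other voters. When a chair $y$ has been fixed, a set $A\subseteq W\setminus\{y\}$ \term{wins} if $A\cup\{y\}\in\mathcal M$, and \term{loses} otherwise. The \term{kernel} of the frame is the $3$-graph whose vertices are the voters lying in a losing triple, and whose edges are the winning triples of such voters.

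For a $3$-graph $G$ with at least eight vertices, $\mathscr M(G)$ is the decisive frame whose voters are the vertices of $G$ and a new chair $y$, and in which a set wins exactly when it is an edge of $G$ or has at least four elements.
\end{defn}

We record two facts about a decisive frame with a chair $y$ and at least nine voters. Write $W'=W\setminus\{y\}$.

\begin{enumerate}[label=(F\arabic*),itemsep=4pt]
\item \emph{If $m$ winning sets and $m$ losing sets cover each voter equally often, then there is a violation of length $2m$.} Take the blocs $A\cup\{y\}$ for the winning sets and $W'\setminus A$ for the losing sets. All belong to $\mathcal M$, and together they cover every voter $m$ times.

\item \emph{If there are positive weights $\mu$ on $W'$ such that winning sets weigh more than $3$ and losing sets weigh less than $3$, then the frame is measurable.} Put $\mu(y)=\mu(W')-6$. This is positive because $W'$ contains two disjoint winning sets. We have $\mu(A\cup\{y\})-\frac12\mu(W)=\mu(A)-3$, so the blocs containing $y$ are represented correctly and without ties. Decisiveness takes care of their complements.
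\end{enumerate}

If $G$ is threshold, we may subtract a constant from its weights $z$ to make the threshold $0$. Applying (F2) to $\mu=1+\varepsilon z$, for small $\varepsilon>0$, shows that $\mathscr M(G)$ is measurable. The next lemma extends this to frames in which some voters behave like several vertices merged together.

\begin{lem}[Lifting Lemma]\label{lem:lifting}
Let $\mathscr M$ be a decisive $\varphi_4$-frame with a chair and at least nine voters. Suppose that any two vertices of its kernel form a losing set, and that its kernel is threshold. Then $\mathscr M$ is measurable.
\end{lem}

\begin{proof}
The family $\mathcal M$ is closed under supersets: if $A\in\mathcal M$, $A\subseteq B$ and $B\notin\mathcal M$, then $A,A,W\setminus B,W\setminus B$ is a violation. If the empty set wins, then $\mathcal M$ consists of the blocs containing $y$ and is measurable. Assume that the empty set loses.

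By (F1) with $m=2$ and Lemma~\ref{lem:shifted}(1), the winning sets are shifted for some order on $W'$. The vertex set $V$ of the kernel is an initial segment of this order. Let $U$ be the largest initial segment all of whose subsets of size at most two lose. By hypothesis, $V\subseteq U$.

Any two voters of $W'\setminus U$ form a winning set. Indeed, the least such voter wins alone or together with a member of $U$, and we can shift upward and take supersets. Also, every triple not contained in $V$ wins. Define
\[
\kappa(v)=
\begin{cases}
1&\text{if }v\in U,\\
2&\text{if }v\notin U\text{ and }\{v\}\text{ loses},\\
4&\text{if }\{v\}\text{ wins}.
\end{cases}
\]
The preceding remarks and the chair property show that $A$ wins if $\kappa(A)\ge4$, and loses if $\kappa(A)\le2$. The sets with $\kappa(A)=3$ are the triples inside $U$ and the sets $\{u,v\}$ with $u\in U$ and $\kappa(v)=2$. We find weights $z$ whose sum is positive on the winning sets of these kinds and negative on the losing ones.

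On $V$, take weights representing the kernel with threshold $0$, and perturb them to be distinct. The edges of the kernel are shifted both for our order and for the order of these weights. By Lemma~\ref{lem:shifted}(2), we may therefore assume that $z$ is strictly increasing on $V$. Extend it increasingly to $U$, using values so large that every triple in $U$ meeting $U\setminus V$ has positive weight. If $\kappa(v)=2$, then the $u\in U$ for which $\{u,v\}$ wins form a final segment of $U$. We can thus choose $z(v)$ so that $z(u)+z(v)$ is positive on this segment and negative on the rest of $U$. Put $z(v)=0$ if $\kappa(v)=4$.

For small $\varepsilon>0$, the weights $\mu=\kappa+\varepsilon z$ satisfy the hypothesis of (F2).
\end{proof}

We return to the class $\mathcal G$ and the number $r$ of Section~\ref{sec:cycle}, and put $N=3r+24$.

\begin{lem}[Transfer Lemma]\label{lem:transfer}
From the forbidden subgraphs of $\mathcal G$ and the number $r$, one can compute a sentence $\gamma$ such that every $\gamma$-frame is decisive and the following hold.
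\begin{enumerate}[\textup{(\arabic*)}]
\item If $G\in\mathcal G$ has at least eight vertices and $\mathscr M(G)$ is a $\varphi_4$-frame, then $\mathscr M(G)$ is a $\gamma$-frame.
\item Every $\gamma$-frame with at most $N$ voters is a coarsening of $\mathscr M(G)$ for some $G\in\mathcal G$.
\item Every $\gamma$-frame with more than $N$ voters has a chair, and its kernel lies in $\mathcal G$. If the kernel is threshold, then the frame is measurable.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal S$ be the set of coarsenings with at most $N$ cells of the frames $\mathscr M(G)$, for $G\in\mathcal G$. To see that $\mathcal S$ can be computed, consider such a coarsening. Keep the chair. Keep four vertices of $G$ from each cell that has at least four, and all vertices from the other cells. If necessary, keep further vertices to reach eight. A union of cells contains at least four kept vertices if it contains at least four vertices, and otherwise all its vertices are kept. Hence the induced subgraph on the kept vertices gives the same coarsening. Only $3$-graphs with at most $4N$ vertices need be examined.

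Let $\gamma$ be the conjunction of $\varphi_4$ with the sentence that Lemma~\ref{lem:definability}(2) provides for $\mathcal S$. Then (1) and (2) are immediate. Every $\gamma$-frame is decisive, since decisiveness can be checked on coarsenings with at most two cells.

Let $\mathscr M$ be a $\gamma$-frame with more than $N$ voters. We first locate its chair. In any coarsening of a frame with a chair, the cell containing the chair is a chair. Moreover, a decisive frame with at least ten voters has at most one chair: two chairs could be placed in complementary blocs of size at least five, and both blocs would be majorities. Thus each partition of $W$ with between $10$ and $N$ cells has a unique chair cell. If one such partition refines another, then its chair cell lies inside the chair cell of the other.

Choose a partition $\Pi_0$ with ten cells whose chair cell is as small as possible. Suppose that this cell has more than one voter, and split it in two. One part is the chair cell of the refinement. Merging the other part with one of the remaining nine cells gives a partition with ten cells and a smaller chair cell, a contradiction. So the chair cell of $\Pi_0$ is a singleton $\{y\}$, and $\{y\}$ is the chair cell of every refinement with at most $N$ cells. Any set $A\subseteq W\setminus\{y\}$ with $|A|\ge4$ is a union of at least four cells in a refinement with at most $24$ cells. Hence $y$ is a chair of $\mathscr M$.

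Now let $S_0$ be a non-empty set of at most $r$ vertices of the kernel. Choose a losing triple through each of them, and let $S$ be the union of these triples. Refine $\Pi_0$ by making every member of $S$ a cell. There are at most $3r+10$ cells, so the resulting frame is a coarsening of some $\mathscr M(G)$ with $G\in\mathcal G$. By uniqueness, the chair of $\mathscr M(G)$ lies in the cell corresponding to $\{y\}$. We obtain pairwise disjoint sets $C_y$ and $C_v$, for $v\in S$, of vertices of $G$, with each $C_v$ non-empty, such that a set $A\subseteq S$ wins in $\mathscr M$ exactly when
\[
C_y\cup\bigcup_{v\in A}C_v
\]
is an edge of $G$ or has at least four elements. Every member of $S$ lies in a losing triple inside $S$. It follows that $C_y$ is empty and that each $C_v$ is a singleton.

Consequently, any two members of $S_0$ form a losing set, and the subgraph of the kernel induced on $S_0$ is isomorphic to an induced subgraph of $G$. As $S_0$ was arbitrary, the kernel lies in $\mathcal G$. Lemma~\ref{lem:lifting} completes the proof of (3).
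\end{proof}

\section{Resolution of the Decision Problems}

\begin{thm}\label{thm:main}
From a counter machine $P$ one can compute a sentence $\gamma_P$ such that every $\gamma_P$-frame is decisive and the following hold.
\begin{enumerate}[\textup{(\arabic*)}]
\item If $P$ has no accepting run, then $\gamma_P$ is sufficient.
\item If $P$ has only finitely many accepting runs, then $\gamma_P$ is bounded.
\item If $P$ has an accepting run with $\ell$ steps, then there is an incoherent $\gamma_P$-frame whose index is greater than $\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal D_P$ be given by Lemma~\ref{lem:simulation}, let $\mathcal G$ be the associated class of $3$-graphs, and let $\gamma_P$ be given by Lemma~\ref{lem:transfer}.

If $P$ has no accepting run, then $\mathcal D_P$ contains no cycle. By Lemma~\ref{lem:cycle}, every $G\in\mathcal G$ is threshold. Thus the frames $\mathscr M(G)$ and their coarsenings are measurable. Parts (2) and (3) of Lemma~\ref{lem:transfer} now show that every $\gamma_P$-frame is measurable. This proves (1).

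If $P$ has only finitely many accepting runs, then the cycles in $\mathcal D_P$ have length at most some $m_0$. Consider an incoherent $\gamma_P$-frame with more than $N$ voters. Its kernel lies in $\mathcal G$ and is not threshold, so by Lemma~\ref{lem:cycle} it has a trade of length at most $m_0$. By (F1), the index of the frame is at most $2m_0$. There are only finitely many frames with at most $N$ voters, and (2) follows.

For (3), take a cycle $C\in\mathcal D_P$ of length $m>\ell+4$, and put $\mathscr M_C=\mathscr M(G(C))$. This frame is incoherent, by Lemma~\ref{lem:core}(3) and (F1). We show that its index is at least $m$.

Say that a bloc \emph{uses} an arc $e$ if the bloc or its complement has the form $T\cup\{y\}$, where $T$ is critical for $e$. A bloc uses at most one arc. Given fewer than $m$ blocs, we can therefore choose an arc $e$ that none of them uses. Choose the numbers $\delta_a$ in \eqref{eq:weights} to be strictly decreasing along the directed path $C-e$. They are distinct, so no triple has weight exactly $B$. The triples of weight greater than $B$ form a threshold $3$-graph $G'$, which by Lemma~\ref{lem:core}(1) differs from $G(C)$ only on triples critical for $e$. The measurable frame $\mathscr M(G')$ agrees with $\mathscr M_C$ on the given blocs and their complements. Hence these blocs do not form a violation.

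The index of $\mathscr M_C$ is thus at least $m$. In particular, $\mathscr M_C$ is a $\varphi_4$-frame, and by Lemma~\ref{lem:transfer}(1) it is a $\gamma_P$-frame.
\end{proof}

\begin{cor}[Sufficiency and Finite Axiomatizability Are Undecidable]\label{cor:complete}
Over finite frames, and under computable many-one reductions:
\begin{enumerate}[\textup{(\arabic*)}]
\item The set of sufficient sentences is $\Pi^0_1$-complete.
\item The set of sentences $\gamma$ for which the class of measurable $\gamma$-frames is finitely axiomatizable is $\Sigma^0_2$-complete.
\end{enumerate}
For every fixed $k$, both statements remain true for sentences that entail $\varphi_1,\dots,\varphi_k$ and have only decisive frames.
\end{cor}

\begin{proof}
Validity and measurability are decidable for a given frame, so sufficiency is a $\Pi^0_1$ property. By Lemma~\ref{lem:bounded}, the set in (2) is the set of bounded sentences. Boundedness says that for some $n$, every $\gamma$-frame is measurable or has a violation of length at most $n$. This is a $\Sigma^0_2$ property.

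Let $E_0,E_1,\dots$ be a standard enumeration of the computably enumerable sets. The set $\{i:E_i=\emptyset\}$ is $\Pi^0_1$-complete, and $\{i:E_i\text{ is finite}\}$ is $\Sigma^0_2$-complete \citep{Soare1987}. From $i$ one can compute a deterministic counter program that, started with $n$ in its first counter and zero in the others, halts exactly when $n\in E_i$ \citep{Minsky1967}. Let $P_i$ take $k$ idle steps, increment its first counter any number of times, and then execute this program. It enters its final state, which has no outgoing transition, when the program halts. The accepting runs of $P_i$ correspond bijectively to the members of $E_i$, and each has more than $k$ steps.

Put $\gamma_i=\gamma_{P_i}\wedge\varphi_1\wedge\dots\wedge\varphi_k$. The frames supplied by Theorem~\ref{thm:main}(3) have index greater than $k$, so they are $\gamma_i$-frames. A machine with infinitely many accepting runs has arbitrarily long ones. Hence $\gamma_i$ is sufficient exactly when $E_i$ is empty, and bounded exactly when $E_i$ is finite. The additional restrictions on sentences are decidable by Lemma~\ref{lem:definability}, so they do not affect the upper bounds.
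\end{proof}

The next corollary shows, in particular, that no effectively presented family of finite axiom systems can subsume all the sufficient ones while containing only sufficient ones.

\begin{cor}[Limits on Representation Theorems]\label{cor:effective}
\leavevmode
\begin{enumerate}[\textup{(\arabic*)}]
\item There is no computable function $f$ such that every sentence $\gamma$ that is not sufficient has a non-measurable $\gamma$-frame with at most $f(\gamma)$ voters.
\item For every computably enumerable set of sufficient sentences, there is a sufficient sentence that entails none of them.
\item If \textup{ZFC} is consistent, then there is a sufficient sentence whose sufficiency is not provable in \textup{ZFC}.
\end{enumerate}
\end{cor}

\begin{proof}
A function as in (1) would reduce sufficiency to a finite search. Since entailment is decidable, a counterexample to (2) would make the set of sufficient sentences computably enumerable. Both contradict Corollary~\ref{cor:complete}(1). For (3), a finite counterexample to sufficiency can be verified in ZFC. If ZFC is consistent, the sentences that it proves sufficient therefore form a computably enumerable set of sufficient sentences, and (2) applies.
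\end{proof}

We finish with two versions that do not mention the term language. A Boolean function is a \term{threshold function} if its true points are separated from its false points by a hyperplane. It is a \term{polymorphism} of a pair of relations $R\subseteq S\subseteq\{0,1\}^k$ if applying it coordinatewise to tuples of $R$ always gives a tuple of $S$ \citep[see][]{Pippenger2002}.

\begin{cor}[Threshold Hypergraphs and Threshold Functions]\label{cor:threshold}
The following problems are $\Pi^0_1$-complete.
\begin{enumerate}[\textup{(\arabic*)}]
\item Given finitely many $3$-graphs, decide whether every finite $3$-graph containing none of them as an induced subgraph is threshold.
\item Given Boolean relations $R\subseteq S$, decide whether every polymorphism of $(R,S)$ is a threshold function.
\end{enumerate}
\end{cor}

\begin{proof}
Both properties are $\Pi^0_1$. We reduce from the problem of whether a counter machine $P$ has no accepting run. For (1), use the forbidden subgraphs of the class $\mathcal G$ associated with $\mathcal D_P$, and apply Lemmas~\ref{lem:simulation}, \ref{lem:core}(3) and~\ref{lem:cycle}.

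For (2), put $\gamma=\gamma_P$. Let $\mathcal B$ consist of the Boolean functions $f$ for which there is a $\gamma$-frame $(E,\mathcal N)$, on a subset $E$ of the variables, such that
\[
f(x)=1\quad\Longleftrightarrow\quad\{i\in E:x_i=1\}\in\mathcal N .
\]
A \emph{minor} of $f$ is a function obtained by substituting variables for variables, with repetitions and unused variables allowed. Since $\gamma$ passes to coarsenings, $\mathcal B$ is closed under minors. It contains no constant function, because $\gamma$-frames are decisive. It contains the projections: the measurable one-voter frame is a coarsening of $\mathscr M(G(D))$ for a digraph $D$ with four vertices and no arcs, and so is a $\gamma$-frame.

Compute $n$ such that the validity of $\gamma$ is determined by coarsenings with at most $n$ cells, and put $n'=n2^n+n$. Let $R$ consist of the truth tables of the $n'$-ary projections, and $S$ of the truth tables of the $n'$-ary members of $\mathcal B$. The polymorphisms of $(R,S)$ are the functions all of whose $n'$-ary minors lie in $\mathcal B$. They include all members of $\mathcal B$, and we show that there are no others.

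Let $f$ be a polymorphism. It is not constant, so it defines a frame $\mathscr M$ on the non-empty set $W$ of variables on which it depends. Let $\Pi$ be a partition of $W$ into at most $n$ cells. From the $i$th cell choose a variable $v_i$, and choose $A_i\subseteq W\setminus\{v_i\}$ such that $f$ differs on $A_i$ and $A_i\cup\{v_i\}$. Refine $\Pi$ by the sets $A_i$ and $\{v_i\}$. There are at most $n'$ cells, so substituting one variable for each cell gives an $n'$-ary minor of $f$. This minor is described by a $\gamma$-frame $(E,\mathcal N)$. It depends on the variable assigned to each $\{v_i\}$, so all these variables lie in $E$. Now identify the variables that come from the same cell of $\Pi$, assigning any unused variables to an arbitrary cell. Every cell of $\Pi$ receives a member of $E$, so the coarsening of $\mathscr M$ by $\Pi$ is a coarsening of $(E,\mathcal N)$. As $\Pi$ was arbitrary, $\mathscr M$ is a $\gamma$-frame and $f\in\mathcal B$.

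If $P$ has no accepting run, then every $\gamma$-frame is measurable, so every member of $\mathcal B$ is a threshold function. Otherwise $\mathcal B$ contains the function of a frame $\mathscr M_C$ from the proof of Theorem~\ref{thm:main}. The trade in $G(C)$ shows that this function is not a threshold function.
\end{proof}

\section{Conclusion and Future Directions}

For sentences of the Moss--Pedersen language over finite frames, necessity and sufficiency behave very differently. Necessity is decidable \citep{MPa}, and no sentence has both properties \citep{MPb}. Sufficiency is as hard as the non-halting problem, and the question whether a given assumption reduces coherence to finitely many instances lies one level higher in the arithmetical hierarchy. The frames responsible are simple to describe: they have no ties, and each has a voter who forms a majority with any four others.

Two problems remain open.

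\begin{enumerate}[label=\textbf{\arabic*.},itemsep=8pt,topsep=10pt]
\item \textbf{Comparative Probability.} Is it decidable whether a universal sentence, added to de Finetti's axioms, guarantees that a finite comparative probability order is representable? Our construction does not settle this. It depends on the fact that two differences between twins are compared only when a suitable heavy voter is present. A comparative probability order compares all such differences, and transitivity then rules out the cycles used here.

\item \textbf{Decidable Fragments.} If a chair forms a majority with any three other voters, the kernel is empty. By Lemma~\ref{lem:lifting}, $\varphi_4$ then guarantees measurability for decisive frames with at least nine voters, so the number four in our definition of a chair cannot be lowered. Syntactic restrictions are less well understood. For example, is sufficiency decidable for conjunctions of Horn clauses in the atomic sentences $\All t$ and $\Most t$?
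\end{enumerate}

\end{document}
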